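# Uniform Consistency in Cointegrating Regression with Transient Controls: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression $Y_t=m(W_t)+g(X_t)+e_t$, where $(W_t,X_t)$ is a random walk in $\mathbb R\times\mathbb R^d$. The increment density has light tails and is smooth and positive near the origin, and the errors are exogenous and sub-Gaussian. The function $m$ is Hölder smooth, and $g$ is unknown with bounded local oscillation, for example Lipschitz. We find the minimax rate for estimating $m$, up to an additive constant, uniformly over expanding intervals. On an interval holding all but a small fraction of the sample, the one-regressor rate is attained if $d\le3$, the optimal rate is $(\log n)^{-1/2}$ if $d=4$, and no estimator is consistent over the class if $d\ge5$. When $m$ is linear, the minimax rate for its slope is $n$, $n/\sqrt{\log n}$, $n^{3/4}$, $\sqrt{n\log n}$ and $\sqrt n$ for $d=1,2,3,4$ and $d\ge5$, respectively.

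JEL subject classifications: C14, C22, C32.

Keywords: minimax rate, nonlinear cointegration, partially linear model, self-intersection, transience, uniform consistency.

## 1 Introduction

Kernel estimation with a nonstationary regressor relies on recurrence. The pointwise theory was developed by Karlsen and Tjøstheim (2001), Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009), among others. Gao, Kanaya, Li and Tjøstheim (2013, 2015) obtained uniform rates on expanding intervals for a $\beta$-null recurrent chain. For a random walk $\beta=1/2$, and balancing their stochastic term against a bias of order $h^s$ gives the rate

$$\psi_n=\Big(\frac{\log n}{\sqrt n}\Big)^{s/(2s+1)}.\tag{1.1}$$

Chan and Wang (2014) proved related results, and Duffy (2017) extended uniform convergence to random intervals that contain nearly the whole sample. These papers concern one regressor. Gao *et al.* (2013, Section 5) name the obstacle to adding more: a vector random walk may be transient.

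Existing work on several regressors keeps some form of recurrence. Schienle (2011) treats additive models in which every pair of regressors is recurrent. Dong and Linton (2018) combine one integrated regressor with a trend and a stationary regressor. Chen, Gao and Li (2012) study a partially linear model whose nonparametric part has a null recurrent scalar argument, and set aside the case of a random walk in the linear part. We know of no earlier result on estimation over the range of an integrated regressor when an unknown function of a transient vector is also present.

This paper determines when such estimation is possible, and at what rate. The regressor of interest $W_t$ and the $d$ controls $X_t$ form a random walk, and the errors are exogenous. The controls enter through an unknown, possibly unbounded function $g$, which may contain interactions of every order. Under Assumptions 1–2 below, the minimax errors have the following orders.

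| Number of controls | $m$, uniformly over the range of $W$ | $\theta$, when $m(w)=\theta w$ |
|---|---|---|
| $d=1$ | $\psi_n$ | $n^{-1}$ |
| $d=2$ | $\psi_n$ | $n^{-1}\sqrt{\log n}$ |
| $d=3$ | $\psi_n$ | $n^{-3/4}$ |
| $d=4$ | $(\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ |
| $d\ge5$ | no consistent estimator | $n^{-1/2}$ |

Here $m$ is estimated up to a constant, and "range" means the well-sampled interval defined in Section 2. We also find the minimax rate on the intervals $[-\mathcal T_n,\mathcal T_n]$ for $1\le\mathcal T_n=o(\sqrt n)$.

The regressor vector is transient as soon as $d\ge2$, so recurrence does not mark the boundary. What matters is whether the controls return to their own past. If $X_t\approx X_{t+k}$, then $Y_{t+k}-Y_t$ is nearly free of $g$ and compares values of $m$ at points about $\sqrt k$ apart. There are about $nk^{-d/2}$ such pairs at lag $k$. For $d\ge3$ the information about a slope is therefore of order $n\sum_{k\le n}k^{1-d/2}$. The range has length of order $\sqrt n$, so consistency requires this quantity to grow faster than $n$, which happens exactly when $d\le4$. Four is the classical critical dimension for intersections of random walks (Erdős and Taylor, 1960; Lawler, 1991).

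Two difficulties separate this count from a proof. First, an approximate match leaves a piece of $g$ of order one, and such pieces can accumulate across the range. We turn them into centred noise by a variant of the splitting method of Nummelin (1984). Simulating a split from an estimated density is an idea of Bertail and Clémençon (2006). The problem then becomes a fixed-effects regression, whose precision depends on the connectivity of a graph, as in Jochmans and Weidner (2019). Second, the lower bound must show that a smooth $g$, chosen before the path is drawn, can imitate a change in $m$. We do this with a multiscale prior.

Section 2 introduces the model and the splitting. Section 3 states the main results, Section 4 applies them to the whole range and to partially linear cointegration, and Section 5 concludes. Appendix A collects facts on random walks and Appendix B contains the proofs.

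## 2 Some basic results for the model

Let $V_t=(W_t,X_t)\in\mathbb R\times\mathbb R^d$, with $d\ge1$, $V_0=0$ and $V_t=V_{t-1}+\xi_t$. The increments are i.i.d. with unknown density $f$. We observe $V_t$ and

$$Y_t=m(W_t)+g(X_t)+e_t,\qquad 1\le t\le n.\tag{2.1}$$

We write $|\cdot|$ for the maximum norm. A *cell* is a unit cube $z+[0,1)^D$ with integer corner $z$, and we identify it with $z$. Put $i_t=\lfloor W_t\rfloor$, $x_t=\lfloor X_t\rfloor$ and

$$G(N)=\sum_{j=1}^Nj^{-d/2},\qquad H(N)=\sum_{j=1}^Nj^{1-d/2}.$$

Positive constants $c,C$ may change from line to line and never depend on $n$, $m$ or $g$.

Since $m$ is identified only up to a constant, we measure errors on a set $D$ by

$$\|u\|_D=\sup_{w,w'\in D}|u(w)-u(w')|,\qquad \|u\|_\emptyset=0.$$

A deterministic interval with length of order $\sqrt n$ is partly unvisited with positive probability. Following Duffy (2017), we let the sample choose the domain.

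**Definition 2.1.** *For $\lambda\in(0,1)$, the range $\mathcal D_n=\mathcal D_n(\lambda)$ is the largest union of consecutive cells of $\mathbb R$ that includes $[0,1)$ and in which each cell contains at least $\lambda\sqrt n$ of $W_1,\dots,W_n$. It is empty if there is no such union.*

The length $|\mathcal D_n|$ is at most $\sqrt n/\lambda$. Under Assumption 1 below, for each $\delta>0$ and all sufficiently small $\lambda$,

$$\liminf_{n\to\infty}\Pr\Big\{\mathcal D_n\supset[-\lambda\sqrt n,\lambda\sqrt n],\ \ \#\{t\le n:W_t\in\mathcal D_n\}\ge(1-\delta)n\Big\}>1-\delta.\tag{2.2}$$

See Appendix A. We fix $\lambda_0$ such that (2.2) holds with $\delta=1/10$ for all $\lambda\le\lambda_0$.

We now describe the splitting. Let $n_0=\lceil n^{9/10}\rceil$ and let $\hat f$ be a kernel estimator of $f$ based on $\xi_1,\dots,\xi_{n_0}$. It uses a compactly supported Lipschitz product kernel of order $d+1$ and bandwidth $n_0^{-1/(3d+3)}$. Put $\hat c=\inf_{|v|\le1}\hat f(v)$.

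Divide the steps after time $n_0$ into consecutive *runs* of four steps, and give each run an independent uniform variable $U$ on $[0,1]$. The run from time $t$ to $t+4$ is *accepted* if $\hat c>0$, the five points $V_t,\dots,V_{t+4}$ lie in one cell, and

$$U\le\prod_{j=1}^4\frac{\hat c}{\hat f(\xi_{t+j})}.\tag{2.3}$$

Let $\mathcal S$ be the set of middle times $t+2$ of the accepted runs completed by time $n$. Lemma B.1 shows that, at these times, the position of the walk within its cell is essentially an i.i.d. draw that is independent of the cells visited.

## 3 Main results

**Assumption 1** (i) $\mathsf E\xi_1=0$ and $\sup_v(1+|v|)^kf(v)<\infty$ for every $k$. On $[-2,2]^{1+d}$ the density $f$ is positive and $d+1$ times continuously differentiable.

(ii) $\{e_t\}$ is independent of $\{V_t\}$, and $\mathsf E\exp(\sum_ta_te_t)\le\exp(\sigma^2\sum_ta_t^2/2)$ for all finite real sequences $(a_t)$.

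**Assumption 2** Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$.

(i) $m$ belongs to the class $\mathcal M$ of $\ell$ times differentiable functions such that $|m(w)-m(w')|\le L$ and $|m^{(\ell)}(w)-m^{(\ell)}(w')|\le L|w-w'|^{s-\ell}$ whenever $|w-w'|\le1$.

(ii) $g$ belongs to the class $\mathcal G$ of measurable functions such that $|g(x)-g(x')|\le L$ whenever $|x-x'|\le1$.

**Remark 3.1.** The increments of $W$ and $X$ may be dependent, and every nondegenerate centred Gaussian law satisfies Assumption 1(i). The size of the cube is a choice of units. Assumption 1(ii) covers linear processes with absolutely summable coefficients and i.i.d. centred sub-Gaussian innovations. Both $m$ and $g$ may grow linearly, as in linear cointegration.

The estimator has two parts. For the level of $m$ on each cell, let $(\hat\mu,\hat\gamma)$ be any least squares solution of

$$\min_{u,v}\sum_{t\in\mathcal S}\{Y_t-u(i_t)-v(x_t)\}^2,\tag{3.1}$$

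where $u$ and $v$ range over all functions on $\mathbb Z$ and $\mathbb Z^d$.

For the shape of $m$ within a cell, list the times of $\mathcal S$ at which $(i_t,x_t)=(i,x)$. Pair the first with the second, the third with the fourth, and so on. Let $\mathcal P_i$ collect these pairs over all $x$.

Put $h=1/\lceil(\sqrt n/\log n)^{1/(2s+1)}\rceil$, and let $\Lambda_0,\dots,\Lambda_\ell$ be the orthonormal Legendre polynomials on $[0,1]$. If $w,w'\in[jh,(j+1)h)$ for some integer $j$, set

$$K_h(w,w')=h^{-1}\sum_{l=0}^\ell\Lambda_l(w/h-j)\Lambda_l(w'/h-j).$$

Otherwise set $K_h(w,w')=0$. With $i=\lfloor w\rfloor$ and $0/0=0$, define

$$\hat m(w)=\hat\mu(i)+\frac1{|\mathcal P_i|}\sum_{(t,t')\in\mathcal P_i}K_h(w,W_t)(Y_t-Y_{t'}).\tag{3.2}$$

For a sequence $1\le\mathcal T_n\le\sqrt n/\lambda$, let $D_n=\mathcal D_n\cap[-\mathcal T_n,\mathcal T_n]$ and

$$\Delta_n=\begin{cases}0,&d\le3,\\[2pt] \big\{\mathcal T_n/(\sqrt n\log n)\big\}^{1/2},&d=4,\\[2pt] \big\{\mathcal T_n/\sqrt n\big\}^{1/2},&d\ge5.\end{cases}$$

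**Theorem 3.1.** *Under Assumptions 1–2, for every $\lambda\in(0,1)$ and uniformly over $(m,g)\in\mathcal M\times\mathcal G$,*

$$\|\hat m-m\|_{D_n}=O_P(\psi_n+\Delta_n).$$

The next theorem shows that this rate cannot be improved, even if $f$ is known and $g$ is smooth. For an integer $p\ge1$, let $\mathcal G_p\subset\mathcal G$ consist of the $C^p$ functions whose partial derivatives of orders $1,\dots,p$ are bounded by $L/d$.

**Theorem 3.2.** *Let Assumption 1 hold with i.i.d. $N(0,\sigma^2)$ errors, $\sigma>0$. For every $p\ge1$ and $\lambda\le\lambda_0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{(m,g)\in\mathcal M\times\mathcal G_p}\Pr\big\{\|\tilde m-m\|_{D_n}\ge c(\psi_n+\Delta_n)\big\}\ge\frac14,$$

*where the infimum is over all estimators, including randomized ones.*

**Remark 3.2.** (i) The estimator depends on neither $\lambda$ nor $\mathcal T_n$. If $\mathcal T_n=o(\sqrt n)$, then (2.2) allows $D_n$ to be replaced by $[-\mathcal T_n,\mathcal T_n]$ in both theorems.

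(ii) With one regressor, widening the domain from a compact set to $\mathcal D_n$ does not change the rate. The same is true here if $d\le3$. Otherwise the rate $\psi_n$ is attainable exactly when $\mathcal T_n=O(\sqrt n\,\psi_n^2\log n)$ for $d=4$, and when $\mathcal T_n=O(\sqrt n\,\psi_n^2)$ for $d\ge5$.

## 4 Applications in nonparametric and semiparametric cointegration

Taking $\mathcal T_n=\sqrt n/\lambda$ gives $D_n=\mathcal D_n$. For $d\ge5$ the failure of consistency then occurs at fixed functions, and not only along sequences that change with $n$.

**Theorem 4.1.** *Suppose that Assumptions 1–2 hold and $\lambda\le\lambda_0$.*

*(i) $\|\hat m-m\|_{\mathcal D_n}$ is $O_P(\psi_n)$ if $d\le3$ and $O_P((\log n)^{-1/2})$ if $d=4$. These rates are minimax in the sense of Theorem 3.2.*

*(ii) Let $d\ge5$, $p\ge1$, and let the errors be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. There is $c>0$ such that, for every sequence of estimators $\tilde m_n$, some fixed pair $(m,g)\in\mathcal M\times\mathcal G_p$ satisfies*

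$$\limsup_{n\to\infty}\Pr\{\|\tilde m_n-m\|_{\mathcal D_n}\ge c\}\ge1/4.$$

We next consider the partially linear model

$$Y_t=\theta W_t+g(X_t)+e_t.\tag{4.1}$$

For $t\in\mathcal S$, let $Z_t$ be $i_t$ minus the average of $i_{t'}$ over those $t'\in\mathcal S$ with $x_{t'}=x_t$. Define

$$\hat\theta=\frac{\sum_{t\in\mathcal S}Z_tY_t}{\sum_{t\in\mathcal S}Z_tW_t},\qquad \varrho_n=\Big\{\frac{nH(n)}{G(n)}\Big\}^{1/2}.$$

The order of $\varrho_n$ is $n$, $n/\sqrt{\log n}$, $n^{3/4}$, $\sqrt{n\log n}$ and $\sqrt n$ for $d=1,2,3,4$ and $d\ge5$.

**Theorem 4.2.** *Suppose that Assumption 1 holds in model (4.1).*

*(i) $\hat\theta-\theta=O_P(\varrho_n^{-1})$, uniformly over $\theta\in\mathbb R$ and $g\in\mathcal G$.*

*(ii) If the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, then for every $p\ge1$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{|\theta|\le1,\ g\in\mathcal G_p}\Pr\{\varrho_n|\tilde\theta-\theta|\ge c\}\ge1/4.$$

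**Remark 4.1.** The ratio $H(n)/G(n)$ has the order of the mean lag between two visits of $X$ to the same cell. Superconsistency therefore survives nonparametric control for up to four integrated variables. With five or more, an integrated regressor yields only the rate that is usual for a stationary one.

## 5 Conclusions

For random walk regressors and exogenous errors, a regression component can be estimated uniformly over its range exactly when the unknown function of the controls has at most four arguments. The minimax rates are set by the self-intersections of the controls.

Our results concern rates only. The splitting discards a large fixed fraction of the data, and we make no claim about efficient constants. The lower bounds use Lipschitz functions $g$ that may be unbounded and contain interactions, so they do not apply if $g$ is known to be bounded or additive. Endogenous errors and general Markov regressors are not treated.

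## Appendix A: Useful results on random walks

Every walk used below has centred increments with a bounded density and finite covariance. Let $D$ be its dimension and $p_k$ its density after $k$ steps. By the local limit theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.1), $k^{D/2}p_k(\sqrt k\,\cdot)$ converges uniformly to a nondegenerate normal density. Hence, for each fixed $K$,

$$p_k\le Ck^{-D/2}\ \text{ for }k\ge1,\qquad p_k(v)\ge ck^{-D/2}\ \text{ for }|v|\le K\sqrt k\text{ and large }k.\tag{A.1}$$

The inequalities of Doob and Rosenthal give, for each $q\ge2$,

$$\mathsf E\max_{j\le k}|V_j|^q\le C_qk^{q/2}.\tag{A.2}$$

For $\rho\ge1$ and $k\ge1$,

$$\mathsf E\big[(k+W_k^2)\,1\{|X_k|\le\rho\}\big]\le C\rho^dk^{1-d/2}.\tag{A.3}$$

To see this for $k\ge2$, split the walk into two halves. Bound $W_k^2$ by twice the sum of the squared $W$-increments over the halves, and in each term apply (A.1) to the other half.

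Let $N$ be the number of visits of $W$ to a given cell during $k$ steps from a stopping time. By (A.1), its mean is at most $C\sqrt k$ from any starting point. Restarting after every $\lceil2C\sqrt k\rceil$ visits gives a geometric tail, so

$$\mathsf E\big[\exp(cN/\sqrt k)\mid\text{past}\big]\le2.\tag{A.4}$$

Finally, $n^{-1/2}\#\{t\le n:W_t-a\sqrt n\in[0,1)\}$ converges weakly, in the uniform norm over $a\in\mathbb R$, to a Brownian local time $\mathcal L(a)$ (Duffy, 2016, Theorem 3.1 and Example 3.1). Almost surely, $\mathcal L$ is continuous, integrates to one, and is positive exactly on an open interval containing $0$ (Ray, 1963). It therefore has a positive minimum on some compact interval that contains a neighbourhood of $0$ and carries mass above $1-\delta/2$. This gives (2.2).

## Appendix B: Proofs of main results

Put $\epsilon_n=n^{-2/7}$. On $[-1,1]^{1+d}$ the bias of $\hat f$ is $O(n_0^{-1/3})$, and its stochastic error is uniformly $O_P(n_0^{-1/3}\sqrt{\log n})$ (Giné and Guillou, 2002). Together with (A.4), this shows that with probability tending to one:

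- $|\hat f-f|\le\epsilon_n$ on $[-1,1]^{1+d}$;
- no cell $i$ with $|i|\le\sqrt n/\lambda$ is visited by $W$ more than $\lambda\sqrt n/2$ times up to time $n_0$.

In Lemmas B.1–B.3 and in the proofs of the upper bounds, we condition on the first $n_0$ steps and assume both properties. The walk and the acceptance rule are continued beyond time $n$.

Let $\mathcal H$ be generated by the acceptance indicators and by all positions of the walk except those at the three interior times of accepted runs. Then $\mathcal S$, $\mathcal D_n$ and all the cells $(i_t,x_t)$ are $\mathcal H$-measurable.

**Lemma B.1.** *For large $n$, the following hold.*

*(i) Given the past at its start, each run is accepted with probability at least $c$.*

*(ii) There is a density $\nu=1+O(\epsilon_n)$ on $[0,1)^{1+d}$ such that, given $\mathcal H$, the law of $(V_t-\lfloor V_t\rfloor)_{t\in\mathcal S}$ is within total variation distance $Cn^{-1/14}$ of that of an i.i.d. sample from $\nu$.*

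**Proof.** Write $f/\hat f=1+\eta$, so that $|\eta|\le C\epsilon_n$ on $[-1,1]^{1+d}$. Translate the starting cell to $Q=[0,1)^{1+d}$. A run from $v_0\in Q$ is accepted with positions $(v_1,\dots,v_4)\in Q^4$ with sub-probability density

$$\hat c^{\,4}\prod_{j=1}^4\{1+\eta(v_j-v_{j-1})\}.$$

This proves (i).

Given $\mathcal H$, the interiors of the accepted runs are independent. Put $\eta_1(v)=\int_Q\eta(v-y)dy$ and $\eta_2(v)=\int_Q\eta(y-v)dy$. Integrating out $v_1$ gives

$$\int_Q\{1+\eta(v_1-v_0)\}\{1+\eta(v_2-v_1)\}dv_1=\{1+\eta_2(v_0)\}\{1+\eta_1(v_2)\}\{1+O(\epsilon_n^2)\},$$

and integrating out $v_3$ is similar. The factors depending on $v_0$ and $v_4$ cancel on normalization. Thus $v_2$ has conditional density $\nu\{1+O(\epsilon_n^2)\}$, where $\nu\propto(1+\eta_1)(1+\eta_2)$ is the same for every run.

The squared Hellinger distance between the two product laws is at most $Cn\epsilon_n^4=Cn^{-1/7}$. This proves (ii). ■

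Let $S_k$ be the position at the start of run $k$, and let $(i(k),x(k))$ be its cell. A *block* is a set of consecutive cells of $\mathbb R$.

**Lemma B.2.** *Let $r\ge r_0$ and $1\le b\le r$ be integers, where $r_0$ is a large constant. Number the runs so that run $0$ begins at a given stopping time, and condition on the past. Let $I,I'$ be blocks of $b$ cells lying within distance $3r$ of the current value of $W$. For $r^2\le k<2r^2$ and $3r^2\le l<4r^2$, put*

$$E_{kl}=\{i(k)\in I,\ i(l)\in I',\ x(k)=x(l)\}.$$

*Then*

$$\Pr\{E_{kl},\ \text{runs $k$ and $l$ are accepted}\}\ge cb^2r^{-d-2},\tag{B.1}$$

$$\sum_{k<j<l}\Pr\{E_{kl},\ x(j)=x(k)\}\le Cb^2r^{-d-2}G(r^2),\tag{B.2}$$

$$\mathsf E\Big(\sum_{k,l}1_{E_{kl}}\Big)^2\le Cb^2r^{2-d}H(r^2).\tag{B.3}$$

*If $b=1$, then $H(r^2)$ in (B.3) may be replaced by $G(r^2)$.*

**Proof.** By (A.1), $\Pr\{i(k)\in I\}$ is of order $b/r$. An accepted run moves the walk by at most $1$. In the next $l-k-1\ge r^2$ runs, the walk reaches the set $I'\times x(k)$, of volume $b$, with probability at least $cbr^{-d-1}$. Lemma B.1(i) now gives (B.1).

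For (B.2), one of the gaps $j-k$ and $l-j$ is at least $r^2/2$. Over the shorter gap the $X$-increment must be at most $1$ in size, which has probability at most $C\min(j-k,l-j)^{-d/2}$. Given that increment and $S_k$, the increment over the longer gap must fall in a set of volume $b$. This has probability at most $Cbr^{-d-1}$. Multiply by $Cb/r$ and sum over $j$.

For (B.3), take two pairs $(k,l)$ and $(k',l')$, and order their indices as $k_1\le k_2<l_1\le l_2$. Put $\zeta=S_{k_2}-S_{k_1}$ and $\zeta'=S_{l_2}-S_{l_1}$. On $E_{kl}\cap E_{k'l'}$ three things occur:

- $i(k_1)\in I$;
- $S_{l_1}$ lies in a set of volume $b$ determined by $S_{k_1}$ and $\zeta$;
- the $W$-parts of $\zeta$ and $\zeta'$ are at most $b$ in size, and the $X$-part of one of $\zeta\pm\zeta'$ is at most $2$ in size.

The four successive increments are independent. Hence $\Pr(E_{kl}\cap E_{k'l'})\le Cb^2r^{-d-2}\pi$, where $\pi$ is the probability of the third event.

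Let $j_1\le j_2$ be the numbers $1+k_2-k_1$ and $1+l_2-l_1$ in increasing order. Conditioning on the increment over the shorter gap gives $\pi\le Cj_2^{-d/2}$. When $b=1$ it also gives $\pi\le Cj_1^{-1/2}j_2^{-(d+1)/2}$. Summed over $j_1\le j_2\le r^2$, these bounds are at most $CH(r^2)$ and $CG(r^2)$, respectively. There are $r^4$ choices of $(k_1,l_1)$, which completes the proof. ■

For $u:\mathbb Z\to\mathbb R$, define

$$\mathcal E(u)=\min_v\sum_{t\in\mathcal S}\{u(i_t)-v(x_t)\}^2,\qquad R(i,j)=\sup_{\mathcal E(u)\le1}\{u(i)-u(j)\}^2.$$

Write $\mathrm{id}$ for the function $u(i)=i$.

**Lemma B.3.** *Fix $\lambda\in(0,1)$ and $\delta>0$. With probability tending to one, all cells $i,j$ of $\mathcal D_n$ satisfy $|\mathcal P_i|\ge c\sqrt n$ and*

$$\sqrt n\,R(i,j)\le C\times\begin{cases}n^\delta,&d\le3,\\ n^\delta+|i-j|/\log n,&d=4,\\ |i-j|,&d\ge5.\end{cases}\tag{B.4}$$

*For $d\ge4$, with probability tending to one, we also have $\mathcal E(\mathrm{id})\ge c\sqrt n\,|\mathcal D_n|\,H(n)$.*

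**Proof.** If $d\le2$, append to $X$ another $3-d$ independent coordinates, whose increments over each run are uniform on $[-1,1]$ and play no part in acceptance. Lemma B.2 holds for the enlarged walk with the same proof, and a match of enlarged cells is a match of the original ones. We may therefore assume $d\ge3$, so that $G$ is bounded.

*Step 1: links.* Mark each accepted run independently with probability $q$. Call $(k,l)$, with $k<l$, a *link* from $i(k)$ to $i(l)$ if both runs are marked, $x(k)=x(l)$, and no run between them is marked and has this $X$-cell. A run belongs to at most two links. Summing over the links completed by time $n$ therefore gives

$$\sum_{\text{links}}\{u(i(k))-u(i(l))\}^2\le4\mathcal E(u).\tag{B.5}$$

In the setting of Lemma B.2, let $\Gamma$ count the links $(k,l)$ for which $E_{kl}$ occurs. By (B.1) and (B.2),

$$\mathsf E\Gamma\ge(cq^2-Cq^3)\,b^2r^{2-d}.$$

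Fix $q$ so small that the coefficient is positive. The Paley–Zygmund inequality and (B.3) then give

$$\Pr\{\Gamma\ge1\}\ge cr^{2-d}\quad(b=1),\qquad \Pr\{\Gamma\ge cb^2/r\}\ge c(b/r)^2\quad(d=3).\tag{B.6}$$

*Step 2: repeated trials.* Fix a cell $i$, a scale $r\ge r_0$, and blocks $I,I'$ of $b\le r$ cells contained in $[i-r,i+r+1]$. A trial starts at the first visit of $W$ to $i$ after time $n_0$, or after the end of the previous trial. It waits at most three steps for a run to begin, and then lasts for $4r^2$ runs.

If $r_0$ is large, $W$ moves by at most $r$ during the wait with probability at least $1/2$. Hence (B.6) applies to each trial, given the past, with smaller constants. Use either event in (B.6) as the definition of success, and let $\pi_0$ be the lower bound on its probability.

Take $K=\lfloor c_1\sqrt n/r\rfloor$ with $c_1$ small. By (A.4) and Chernoff's bound, outside an event of probability $e^{-K}+e^{-\pi_0K/8}$:

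- the first $K$ trials contain fewer than $\lambda\sqrt n/2$ visits to $i$;
- at least $\pi_0K/2$ of them succeed.

If $i$ is a cell of $\mathcal D_n$, the first property forces another trial to start by time $n$. These $K$ trials are then complete by time $n$.

Let $\bar r=\lfloor n^\eta\rfloor$, where $\eta>0$ is small in terms of $d$ and $\delta$. In each of the following two cases $\pi_0K\ge cn^\eta$, and there are only polynomially many choices of cells, blocks and scales. So, with probability tending to one, both statements hold for every cell $i$ of $\mathcal D_n$.

(a) If $|i-j|\le\bar r$, there are at least $c\sqrt n\,(1+|i-j|)^{1-d}$ disjoint links from $i$ to $j$. Here we take $b=1$ and $r=\max(r_0,|i-j|)$. The cell $j$ need not belong to $\mathcal D_n$.

(b) If $d=3$, $b\bar r\le n^{1/2-3\eta}$, and $I,I'\subset[i-r,i+r+1]$ are blocks of $b$ cells with $r=3b\bar r$, there are at least $c\sqrt n\,\bar r^{-4}$ links from $I$ to $I'$.

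Taking $j=i$ in (a) gives $|\mathcal P_i|\ge c\sqrt n$. From (a) and (B.5),

$$\sum_{i\in\mathcal D_n}\sum_{r=1}^{\bar r}r^{1-d}\{u(i+r)-u(i)\}^2\le C\mathcal E(u)/\sqrt n.\tag{B.7}$$

Putting $u=\mathrm{id}$ proves the last assertion of the lemma. The terms with $r=1$ and the Cauchy–Schwarz inequality give (B.4) for $d\ge5$.

*Step 3: $d=4$.* Let $i<j$ be cells of $\mathcal D_n$ and put $B=\{\mathcal E(u)/\sqrt n\}^{1/2}$. For $r\le\bar r$,

$$\sum_{a=i}^{j-1}\{u(a+r)-u(a)\}=\sum_{l=0}^{r-1}\{u(j+l)-u(i+l)\}=r\{u(j)-u(i)\}+O(r\bar r^{3/2}B).$$

The last step bounds $u(j+l)-u(j)$ and $u(i+l)-u(i)$ by single terms of (B.7).

Multiply by $r^{-2}$, sum over $r\le\bar r$, and put $\Sigma=\sum_{r\le\bar r}r^{-1}$. The Cauchy–Schwarz inequality and (B.7) yield

$$\Sigma\,|u(j)-u(i)|\le C\{(j-i)\Sigma\}^{1/2}B+C\Sigma\,\bar r^{3/2}B.$$

Since $\Sigma\ge c\log n$, this is (B.4) when $3\eta\le\delta$.

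*Step 4: $d=3$.* Let $\omega_k$ be the maximum of $|u(i)-u(j)|$ over cells of $\mathcal D_n$ with $|i-j|<\bar r^k$. Thus $\omega_0=0$. We claim that

$$\omega_{k+1}\le2\omega_k+C\bar r^2B\qquad\text{whenever }\bar r^{k+1}\le n^{1/2-3\eta}.$$

This is trivial if $\mathcal D_n$ has fewer than $b=\bar r^k$ cells. Otherwise, given $|i-j|<\bar r^{k+1}$, choose blocks $I\ni i$ and $I'\ni j$ of $b$ cells inside $\mathcal D_n$. By (b) and (B.5), some link from $I$ to $I'$ changes $u$ by at most $C\bar r^2B$. The claim follows from the triangle inequality.

After at most $1/\eta$ iterations we reach a $k$ with $\bar r^k\ge n^{1/2-4\eta}$ and $\omega_k\le Cn^{2\eta}B$. Any two cells of $\mathcal D_n$ are joined by at most $Cn^{4\eta}$ steps shorter than $\bar r^k$. Hence $\sqrt nR(i,j)\le Cn^{12\eta}$, which is (B.4) when $12\eta\le\delta$. ■

The last lemma supplies the lower bounds. It does not involve the splitting.

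**Lemma B.4.** *Let the errors be i.i.d. $N(0,\sigma^2)$ and let $p\ge1$. There is a probability measure $\Pi$ on $\mathcal G_p$, not depending on $n$, with the following property. Let $\bar P_m$ be the law of the sample when $g$ is drawn from $\Pi$ independently of $(V,e)$. For any $m$, and any absolutely continuous $u$ with $u(0)=0$ and $A=\int(u')^2<\infty$,*

$$\mathrm{TV}(\bar P_m,\bar P_{m+u})^2\le CA\sqrt n\,H(n).\tag{B.8}$$

*If $d=2$, then also*

$$\mathrm{TV}(\bar P_m,\bar P_{m+u})^2\le C\big(An^{3/2}+\|u'\|_\infty^2n^2\big)/\log n.\tag{B.9}$$

**Proof.** *Step 1: the prior.* Let $\phi$ be the $d$-fold tensor product of the cardinal B-spline of order $p+2$. It is a nonnegative $C^p$ function supported on $[0,p+2]^d$. The functions $\phi_{jz}(x)=\phi(2^{-j}x-z)$, $z\in\mathbb Z^d$, satisfy

$$\sum_z\phi_{jz}=1,\qquad \phi_{j+1,z}=\sum_y\alpha_{y-2z}\phi_{jy},$$

where $\alpha_y\ge0$, $\sum_z\alpha_{y-2z}=1$ and $\sum_y\alpha_y=2^d$.

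Let $\zeta_{jz}$ be i.i.d. with density $\cos^2(\pi y/2)$ on $[-1,1]$, the prior familiar from the van Trees inequality (Gill and Levit, 1995). Let $\Pi$ be the law of

$$g_\zeta(x)=a_0\sum_{j\ge0}2^{j/2}\sum_z\zeta_{jz}\{\phi_{jz}(x)-\phi_{jz}(0)\}.$$

Level $j$ contributes $O(a_02^{-j/2})$ to each derivative of orders $1,\dots,p$. So $g_\zeta\in\mathcal G_p$ for a small constant $a_0$.

*Step 2: absorbing $u$ into $g$.* Fix the path. Let $T_{jz}=\{0\le t\le n:\phi_{jz}(X_t)>0\}$. When this set is nonempty, let $c_{jz}$ be the value of $u(W_t)$ at its first element, and let $o_{jz}$ be the oscillation of $u(W_t)$ over it. Otherwise put $c_{jz}=o_{jz}=0$. Let $F_j=\sum_zc_{jz}\phi_{jz}$, and note that $F_j(0)=u(0)=0$.

Choose $J$ with $\sqrt n\le2^J<2\sqrt n$, and a level $j_0<J$. For nonempty $T_{jy}$, put

$$b_{Jy}=c_{Jy},\qquad b_{jy}=c_{jy}-\sum_z\alpha_{y-2z}c_{j+1,z}\quad(j_0\le j<J).$$

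All other $b_{jy}$ are zero. By telescoping, $\sum_{j,y}b_{jy}\phi_{jy}$ equals $F_{j_0}$ at each of $X_0,\dots,X_n$. Also $T_{jy}\subset T_{j+1,z}$ whenever $\alpha_{y-2z}>0$. Jensen's inequality therefore gives

$$\sum_yb_{jy}^2\le2^d\sum_zo_{j+1,z}^2\qquad(j_0\le j<J).$$

Adding $u$ to $m$ has the same effect on the data as making two shifts. We shift each $\zeta_{jy}$ by $b_{jy}/(a_02^{j/2})$, and each $e_t$ by $u(W_t)-F_{j_0}(X_t)$. For both the normal and the $\cos^2$ density, a shift by $y$ has squared Hellinger distance at most $Cy^2$. Squared Hellinger distance is subadditive over independent coordinates and decreases under measurable maps. Averaging over the path, we obtain

$$\mathrm{TV}(\bar P_m,\bar P_{m+u})^2\le C\,\mathsf E\Big[\sum_{j=j_0}^J2^{-j}\sum_yb_{jy}^2+\sum_{t=1}^n\{u(W_t)-F_{j_0}(X_t)\}^2\Big].\tag{B.10}$$

Moreover,

$$|u(W_t)-F_{j_0}(X_t)|\le\max\big\{|u(W_t)-u(W_{t'})|:\ t'\le n,\ |X_t-X_{t'}|\le(p+2)2^{j_0}\big\}.\tag{B.11}$$

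*Step 3: the cost at one scale.* Let $r=2^j\le2^J$. For $0\le a\le n/r^2$, consider the time window $[ar^2,(a+1)r^2)$ and put

$$M_a=r^{-1}\max_{0\le k\le r^2}|V_{ar^2+k}-V_{ar^2}|.$$

For $a\le a'$, let $C_{aa'}$ be the event that the $X$-paths in the two windows come within $(p+2)r$ of each other. Let $O_{aa'}$ be the oscillation of $u(W_t)$ over the union of the two windows. Define

$$Q_r=\sum_{a\le a'}(1+M_a)^d\,1_{C_{aa'}}\,O_{aa'}^2.$$

The path in window $a$ meets at most $C(1+M_a)^d$ of the supports of the $\phi_{jz}$. Hence $\sum_zo_{jz}^2\le CQ_r$. When $j_0=0$, (B.11) shows that the last sum in (B.10) is at most $2Q_1$.

Let $(W^*,X^*)$ be the increment from time $(a+1)r^2$ to $a'r^2$, taken to be zero if $a'\le a+1$. Put $\rho=r(M_a+M_{a'})+|W^*|$. Then

$$O_{aa'}\le\int_{|w-W_{ar^2}|\le\rho}|u'(w)|\,dw.$$

For $a\ge1$, the variable $W_{ar^2}$ is independent of the later increments and has density at most $C/(r\sqrt a)$. By Young's convolution inequality, the conditional mean of $O_{aa'}^2$ given the later increments is at most $CA\rho^2/(r\sqrt a)$. For $a=0$, the Cauchy–Schwarz inequality gives $O_{aa'}^2\le2A\rho$. In both cases the conditional mean is at most

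$$\frac{CA(r^2+\rho^2)}{r\sqrt{a+1}}.$$

On $C_{aa'}$ we have $|X^*|\le Cr(1+M_a+M_{a'})$, and $(W^*,X^*)$ is independent of $(M_a,M_{a'})$. Thus (A.2) and (A.3) give

$$\mathsf E\big[(1+M_a)^d\,1_{C_{aa'}}(r^2+\rho^2)\big]\le Cr^2(1+a'-a)^{1-d/2}.$$

For $a'\le a+1$ only (A.2) is needed. Summing over $a$ and $a'$ yields

$$\mathsf EQ_r\le CA\sqrt n\,H(n).$$

At the top level, $u(w)^2\le A|w|$ and (A.2) give $\mathsf E\sum_yb_{Jy}^2\le CA\sqrt n$. Taking $j_0=0$ in (B.10) proves (B.8).

*Step 4: $d=2$.* Take $2^{j_0}$ of order $\log n$. Since $H(n)=n$, the first sum in (B.10) has mean at most $CAn^{3/2}/\log n$. Put $\rho=(p+2)2^{j_0}$. By (B.11), it remains to show that

$$\mathsf E\max\{W_k^2:\ k\le n,\ |X_k|\le\rho\}\le Cn/\log n,\tag{B.12}$$

and to apply this forwards and backwards from each $t$. The argument below applies equally to the walk $-V$.

For $y>0$, let $\tau$ be the first time at which $|X|\le\rho$ and $|W|\ge y$. For $\rho^2\le k\le n$, (A.1) shows that both inequalities hold again at time $\tau+k$ with conditional probability at least $c\rho^2/k$. Indeed, it suffices that $X$ return to the cube while $W$ moves away from zero by at most $\sqrt k$. Summing over $k$ gives

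$$c\rho^2\log n\,\Pr\{\tau\le n\}\le\sum_{k=1}^{2n}\Pr\{|X_k|\le\rho,\ |W_k|\ge y\}.$$

Integrate against $2y\,dy$. By (A.3), the right side becomes at most $Cn\rho^2$. This proves (B.12), and hence (B.9). ■

**Proof of Theorem 3.1.**

By Lemma B.1, at a cost $o(1)$ in probability, we may suppose that the within-cell positions at the times in $\mathcal S$ are i.i.d. with density $\nu$ given $\mathcal H$. We condition on $\mathcal H$ and assume the conclusions of Lemma B.3, which are $\mathcal H$-measurable, with $\delta<1/(4s+2)$.

Let $\mu(i)$ and $\gamma(x)$ be the $\nu$-averages of $m$ and $g$ over their cells. For $t\in\mathcal S$,

$$Y_t=\mu(i_t)+\gamma(x_t)+\varepsilon_t.$$

Here the variables $\varepsilon_t-e_t$ are independent, centred, bounded by $2L$, and independent of $\{e_t\}$. So $(\varepsilon_t)$ satisfies the inequality in Assumption 1(ii) with a larger constant.

*Levels.* The map $(u(i_t)+v(x_t))_{t\in\mathcal S}\mapsto u(i)-u(j)$ is a well-defined linear functional of norm at most $R(i,j)^{1/2}$. Least squares is an orthogonal projection. Hence

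$$(\hat\mu-\mu)(i)-(\hat\mu-\mu)(j)=\sum_ta_t\varepsilon_t,\qquad \sum_ta_t^2\le R(i,j).$$

Thus $\hat\mu-\mu$ has sub-Gaussian increments with respect to $CR^{1/2}$. We bound its oscillation over the cells that meet $D_n$.

For $d\le3$, a union bound gives $O_P(n^{\delta/2-1/4}\sqrt{\log n})$, which is $o_P(\psi_n)$ by the choice of $\delta$.

For $d\ge5$, there are $O(\mathcal T_n)$ cells and the metric is at most $C(|i-j|/\sqrt n)^{1/2}$. The entropy bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives $O_P(\Delta_n)$.

For $d=4$, take a grid of cells with spacing $\lceil n^\delta\log n\rceil$. On the grid, $R(i,j)\le C|i-j|/(\sqrt n\log n)$, and the entropy bound gives $O_P(\Delta_n)$. Every cell is within resistance $Cn^{\delta-1/2}$ of the grid, so a union bound adds only $o_P(\psi_n)$.

*Shapes.* Let $w$ lie in cell $i$, and let $(t,t')\in\mathcal P_i$ have $X$-cell $x$. The corresponding summand in (3.2) has mean

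$$\int_{[0,1)^{1+d}}K_h(w,i+a)\{m(i+a)-\mu(i)+g(x+y)-\gamma(x)\}\,\nu(a,y)\,da\,dy.$$

The expression in braces is bounded by $2L$, and $\int|K_h(w,\cdot)|\le C$. Replacing $\nu$ by $1$ therefore costs $O(\epsilon_n)$. The same bound holds for $\int g(x+y)dy-\gamma(x)$. Since $K_h$ reproduces polynomials of degree $\ell$, the mean equals

$$m(w)-\mu(i)+O(h^s+\epsilon_n)=m(w)-\mu(i)+O(\psi_n).$$

The fluctuation, uniformly in $w\in\mathcal D_n$, is at most a constant times the largest of $O(n)$ centred statistics. There is one for each interval $[jh,(j+1)h)$ and each Legendre polynomial.

Leaving out the errors $e_t-e_{t'}$, each statistic is an average of $|\mathcal P_i|$ independent terms whose size and variance are at most $C/h$. Bernstein's inequality bounds all of them by $C\{\log n/(\sqrt nh)\}^{1/2}$, with probability tending to one.

The same inequality shows that no interval contains more than $C|\mathcal P_i|h$ of the points $W_t$ with $(t,t')\in\mathcal P_i$. Given the positions, the part of each statistic due to the errors is then sub-Gaussian with variance parameter $C/(\sqrt nh)$. A union bound gives the same order as before, which is $\psi_n$.

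Adding the bounds for levels and shapes proves the theorem. ■

**Proof of Theorem 3.2.**

It suffices to treat $\psi_n$ and $\Delta_n$ separately. By (2.2), for large $n$ the event $\mathcal D_n\supset[-\lambda\sqrt n,\lambda\sqrt n]$ has probability at least $9/10$.

For $\psi_n$, take $g=0$ and $m_0=0$. For $1\le j\le1/h$, let $m_j(w)=c_1h^s\varphi(w/h-j+1)$, where $\varphi$ is a nonzero smooth bump supported in $(0,1)$. For small $c_1$ these functions belong to $\mathcal M$, and they are separated by a multiple of $\psi_n$ in $\|\cdot\|_{[0,1)}$. By (A.1), the Kullback–Leibler divergence between the laws under $m_j$ and $m_0$ is at most

$$Cc_1^2h^{2s+1}\sqrt n\le Cc_1^2\log(1/h).$$

For small $c_1$, Theorem 2.5 of Tsybakov (2009) shows that any estimator errs by at least $c\psi_n$ on $[0,1)$, with probability at least $1/2$, under one of these hypotheses. Subtracting $1/10$ gives the claim.

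For $\Delta_n$, let $d\ge4$. Choose a smooth function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put

$$T=\min(\mathcal T_n,\lambda\sqrt n),\qquad \tau=c_1\Big\{\frac{T}{\sqrt nH(n)}\Big\}^{1/2},\qquad u(w)=\tau\chi(w/T).$$

Then $\tau\ge c\Delta_n$ and $\int(u')^2=C\tau^2/T$. For small $c_1$, we have $u\in\mathcal M$, and (B.8) gives $\mathrm{TV}(\bar P_0,\bar P_u)\le1/10$.

The contrast $m(T/2)-m(T/4)$ differs by $\tau$ between the two hypotheses. Under one of the two mixtures, any estimator of it errs by at least $\tau/2$ with probability at least $9/20$. Both points lie in $D_n$ with probability at least $9/10$. Since a supremum over $g$ dominates an average under $\Pi$, the result follows. ■

**Proof of Theorem 4.1.**

Part (i) follows from Theorems 3.1 and 3.2.

For (ii), put $T_l=4^l$ and $n_l=\lceil(T_l/\lambda)^2\rceil$. Draw $g$ from $\Pi$ and let

$$m(w)=\tau\sum_{l\ge1}\beta_l\,\chi(w/T_l),$$

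where the $\beta_l$ are independent and uniform on $\{0,1\}$. For a small constant $\tau$, every such $m$ belongs to $\mathcal M$, and $m(T_l/2)-m(T_l/4)=\tau\beta_l$.

Condition on all coefficients except $\beta_l$. Since $H$ is bounded, (B.8) shows that at sample size $n_l$ the laws for $\beta_l=0$ and $\beta_l=1$ are within total variation distance $1/10$, provided $\tau$ is small. As in the previous proof, for all large $l$ the prior average of

$$\Pr\{\|\tilde m_{n_l}-m\|_{\mathcal D_{n_l}}\ge\tau/2\}$$

is at least $7/20$. The prior does not depend on $l$. By the reverse Fatou lemma, the upper limit of these probabilities is at least $1/4$ for some fixed $(m,g)$. ■

**Proof of Theorem 4.2.**

*(i)* Put $I_n=\sum_{t\in\mathcal S}Z_t^2=\mathcal E(\mathrm{id})$. Use Lemma B.1 as in the proof of Theorem 3.1. The $Z_t$ are $\mathcal H$-measurable and sum to zero within each $X$-cell. Conditional variance bounds therefore give

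$$\sum_{t\in\mathcal S}Z_t\{g(X_t)+e_t\}=O_P(I_n^{1/2}),\qquad \sum_{t\in\mathcal S}Z_tW_t=I_n+O_P(I_n^{1/2}).$$

The ratio of these two sums is $\hat\theta-\theta$. So it suffices to show that $\varrho_n^2/I_n=O_P(1)$. For $d\ge4$ this follows from Lemma B.3 and (2.2).

Let $d\le3$, with no coordinates appended. Fix an integer $K$ and consider $K$ consecutive windows of $4r^2$ runs, where $r=\lfloor\{n/(20K)\}^{1/2}\rfloor$. In each window apply Lemma B.2 with $b=r$. Choose $I$ and $I'$ on opposite sides of the starting point, at distance at least $r$ from each other.

Let $n_x$ be the number of accepted runs of the window in the $X$-cell $x$. Let $A_x$ be the number of accepted pairs $(k,l)$ in that cell for which $E_{kl}$ occurs. The sum of squares within a cell equals $n_x^{-1}\sum_{k<l}\{i(k)-i(l)\}^2$. By the Cauchy–Schwarz inequality,

$$I_n\ge r^2\sum_x\frac{A_x}{n_x}\ge r^2\,\frac{(\sum_xA_x)^2}{\sum_xA_xn_x}.$$

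Since $H(r^2)$ is of order $r^{4-d}$, (B.1), (B.3) and the Paley–Zygmund inequality give $\sum_xA_x\ge cr^{4-d}$ with probability at least some $c_2>0$.

By (A.1), $\sum_{j<4r^2}\Pr\{x(j)=x(k)=x(l)\}\le Cr^{-d}G(r^2)$, because one of the two gaps among the three indices is at least $r^2/2$. Hence $\mathsf E\sum_xA_xn_x\le Cr^{4-d}G(r^2)$.

By Markov's inequality, each window, given the past, yields

$$I_n\ge c\,r^{6-d}/G(r^2)\ge c_K\varrho_n^2$$

with probability at least $c_2/2$. All $K$ windows fail with probability at most $(1-c_2/2)^K$. Since $K$ is arbitrary, this proves (i).

*(ii)* We compare $\theta=0$ with $\theta=\tau=c_1/\varrho_n$. It suffices to make the total variation distance between two laws, or mixtures of laws, at most $1/2$.

If $d=1$, take $g=0$. The Kullback–Leibler divergence is $\tau^2\mathsf E\sum_tW_t^2/(2\sigma^2)\le Cc_1^2$, which is small for small $c_1$.

If $d\ge2$, draw $g$ from $\Pi$. By (A.2), choose $K$ such that $\Pr\{\max_{t\le n}|W_t|>K\sqrt n\}\le1/4$. Let $u(w)$ be $\tau$ times the truncation of $w$ to $[-K\sqrt n,K\sqrt n]$. Then $\bar P_u$ is within total variation distance $1/4$ of the mixture with $\theta=\tau$. Also $\int(u')^2=2K\tau^2\sqrt n$ and $\|u'\|_\infty=\tau$.

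Using (B.9) for $d=2$ and (B.8) for $d\ge3$, we obtain

$$\mathrm{TV}(\bar P_0,\bar P_u)^2\le CK\tau^2\varrho_n^2=CKc_1^2.$$

This is at most $1/16$ for small $c_1$, which completes the proof. ■
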